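\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\lip}{\mathsf{Lip}}
\newcommand{\bp}{{\bar p}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Active Regression for Single-Index Models\\ without Learning the Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active $\ell_p$-regression for single-index models fits $f(Ax)$ to a vector $b\in\R^n$ that is read through coordinate queries. If the $1$-Lipschitz link $f$ is known, $\tO(d^{1\vee p/2}/\eps^{p\vee2})$ queries suffice for every $n$. If it is unknown, all previous bounds grow with $n$. This paper shows, for every $p\geq1$, that the index $x\in\R^d$ can be learned at the known-link cost, with no dependence on $n$. This remains true when the rows form arbitrarily many groups, each with its own unknown link. The bound is optimal up to $\poly\log(d/\eps)$ factors. The algorithm uses two rounds of queries; at constant accuracy, one round costs a factor $\tilde\Theta(d)$ more. A near-optimal link can then be evaluated at any point with $\poly(1/\eps)$ queries. Writing down the whole link adds a term proportional to $\log n$, and for $p\geq2$ the complexity of that problem is shown to be $\tilde\Theta(d^{p/2}/\eps^p+(\log n)/\eps^{p-1+1/p})$.
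\end{abstract}

\section{Introduction}
Active regression asks for a good fit to a label vector $b\in\R^n$, given a data matrix $A\in\R^{n\times d}$, while reading few entries of $b$. No relation between $A$ and $b$ is assumed. For linear $\ell_p$-regression, sampling by Lewis weights makes the number of queries a function of $d$ and the accuracy alone~\cite{CP,MMWY}.

A \emph{single-index model} predicts $f(Ax)$. The \emph{index} $x$ lies in $\R^d$, and the \emph{link} $f$ is applied entrywise and lies in $\lip_1$, where $\lip_K$ is the class of $K$-Lipschitz functions on $\R$ that vanish at $0$. Gajjar, Hegde and Musco~\cite{GHM} began the study of active regression for these models and showed that an additive error is unavoidable. The current form of the guarantee is
\begin{equation}\label{eq:pair}
\norm{\hat f(A\hat x)-b}_p^p\leq(1+\eps)\norm{f(Ax)-b}_p^p+\eps\norm{Ax}_p^p .
\end{equation}
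Earlier work takes $(f,x)$ to be an optimal pair. We require \eqref{eq:pair} for all pairs, in both upper and lower bounds. The reason is that if the rows of $A$ are distinct and nonzero, an unknown link can interpolate $b$ at a very large generic $x$.

When the link is known, Li and Tai~\cite{LT} use $\tO(d^{1\vee p/2}/\eps^{p\vee2})$ queries, which is nearly optimal~\cite{LT,ILTW}. Throughout, a tilde hides powers of $\log(d/\eps)$ and never a function of $n$. When the link is unknown, Gajjar et al.~\cite{GTX} obtain a constant-factor approximation for $p=2$ from $\tO(d\log^2 n/\eps^2)$ queries. In, Li, Tai and Wu~\cite{ILTW} obtain a $(1+\eps)$-approximation for all $p\geq1$, with the known-link bound multiplied by $\poly\log n$. They ask whether these factors can be removed.

There is a real obstacle. A Lipschitz function can make an independent choice on each dyadic scale, and $n$ rows can put equal weight on $\Theta(\log n)$ scales. Writing down the link therefore takes $\Omega(\log n)$ queries. In statistics, however, the link is often a nuisance parameter and the index is the object of interest. In a well-specified model, the index can be estimated at the same rate as if the link were known~\cite{Ich}. We ask whether this survives for arbitrary $A$ and $b$.

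We study the question in a more general form. The rows are partitioned into $G$ known groups, and each group has its own link. For $f=(f_1,\dots,f_G)\in\lip_1^G$ we write $f(y)_i=f_{g(i)}(y_i)$, where $g(i)$ is the group of row $i$. This is an agnostic version of the multitask index model of~\cite{TJJ}. A bound free of $n$ has to cope with it anyway, because one link on widely separated scales simulates many links (Lemma~\ref{lem:merge}). An index is judged by its \emph{profile loss}
\[
F(x)=\min_{f\in\lip_1^G}\norm{f(Ax)-b}_p^p .
\]
With $c_p=1/(2^p+3)$, the \emph{index problem} asks for $\hat x$ such that
\begin{equation}\label{eq:index}
F(\hat x)+c_p\eps\norm{A\hat x}_p^p\leq(1+\eps)F(x)+\eps\norm{Ax}_p^p\qquad\text{for all }x\in\R^d.
\end{equation}
The second term on the left excludes the interpolating solutions mentioned above.

Two earlier works also evaluate a predictor without learning it. Backurs, Blum and Gupta~\cite{BBG} estimate the optimal $\ell_1$ error of a Lipschitz function on $[0,1]$ from $\tO(\eps^{-6})$ bounded labels, independently of the Lipschitz constant. This corresponds to one fixed index. Aliakbarpour et al.~\cite{ABB} learn a shared linear representation from a sample of classification tasks. Both works use bounded losses.

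\subsection{Our Results}
Our main result is that, for the index, unknown links cost no more than a known one.

\begin{theorem}[Informal version of Theorems~\ref{thm:profile} and~\ref{thm:index}]
For every $p\geq1$ and all $n$ and $G$, two rounds with $\tO(d^{1\vee p/2}/\eps^{p\vee2})$ queries in total suffice to find $\hat x$ satisfying \eqref{eq:index}. The same queries determine $F(x)-\norm b_p^p$ to within $\eps(\norm{Ax}_p^p+\norm b_p^p)$ for all $x$ simultaneously.
\end{theorem}

When $G$ is large, most groups are never queried. The theorem extends to any fixed number of indices, with a larger power of $1/\eps$ (Appendix~\ref{app:multi}). Both the query bound and the number of rounds are optimal.

\begin{theorem}[Informal version of Theorem~\ref{thm:lb-index}]
For $d\gtrsim_p\log(d/\eps)$, the index problem requires $\tilde\Omega(d^{1\vee p/2}/\eps^{p\vee2})$ queries, even with one link. For a small constant $\eps$, its non-adaptive query complexity is $\tilde\Theta(d\cdot d^{1\vee p/2})$.
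\end{theorem}

Once the index is found, predictions are cheap. This also answers the question of~\cite{ILTW}: the factors of $\log n$ can be replaced by one additive term, and that term cannot be removed.

\begin{theorem}[Informal version of Theorems~\ref{thm:link} and~\ref{thm:lb-link}]
Given $\hat x$, each value of one link $\hat f$ satisfying \eqref{eq:pair} can be computed from $\poly(1/\eps)$ queries. For $p\geq2$, $G=1$ and sufficiently large $d$ and $n$, the query complexity of outputting the entire pair $(\hat f,\hat x)$ is
\[
\tilde\Theta\left(\frac{d^{p/2}}{\eps^p}+\frac{\log n}{\eps^{p-1+1/p}}\right).
\]
\end{theorem}

As in~\cite{GTX,LT,ILTW}, we count queries and make no claim about running time.

\subsection{Technique Overview}
\paragraph{Upper Bound.}
Earlier algorithms minimize a sampled loss jointly over $f$ and $x$. With a budget independent of $n$, the samples may all lie on different scales, and the link can then fit each of them separately. We instead estimate the minimum over $f$ directly, in three steps.

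First, we learn where to sample. Only the interaction between $Ax$ and $b$ is unknown. Under Lewis weights its variance can be too large by a factor $d^{1\vee p/2}$, because $Ax$ and $b$ may concentrate on the same few rows. We greedily cover the level sets of $b$ by level sets of vectors $Ax$, and sample more often from the covering sets. There are few high level sets, by entropy estimates of the kind introduced in~\cite{BLM}, so the cover can be learned within the known-link budget. The resulting variance is polylogarithmic in $d$ for every $x$. (Label-dependent sampling for linear regression appears in~\cite{SM}.)

Second, we localize the profile loss. The Lipschitz constraint couples all scales. An exchange argument, modelled on translation submodularity~\cite{Mur}, shows that the cost of adding one dyadic scale depends essentially on only $\log(1/\eps)$ scales below it. Hence $F(x)-\norm b_p^p$ is nearly a sum of local terms. Each term depends on a window of rows that can be chosen without knowing $x$.

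Third, we estimate this sum by sampling windows. For $p\leq2$, evaluating each of $\eps^{-2}$ windows to accuracy $\eps$ would cost $\eps^{-4}$ queries. The multilevel Monte Carlo method~\cite{Giles} evaluates many windows coarsely and a few finely, and brings the cost to $\tO(\eps^{-(p\vee2)})$ for every $p$. A median of $\tO(d)$ repetitions is then accurate for all $x$.

\paragraph{Lower Bound.}
For $p\geq2$ we adapt the spherical-code and short-list argument of~\cite{ILTW}. For $p\leq2$, each group is explained by one of two orthogonal directions, and the index must identify a narrow majority. In the non-adaptive bound, the index depends on $d/2$ signs, all stored at one unknown location among about $d^{1\vee p/2}$.

\section{Preliminaries}
\paragraph{Notation.}
The exponent $p\geq1$ is fixed, implied constants depend only on $p$, and $\eps$ is sufficiently small. We write $\vee$ and $\wedge$ for maximum and minimum, and put
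\[
\bp=p\vee2,\qquad \phi=\tfrac p2\wedge1,\qquad D=d^{1\vee p/2},\qquad L=\ln(2d/\eps),\qquad \cB=\{x:\norm{Ax}_p\leq1\}.
\]

\paragraph{Lewis weights.}
For the upper bounds we may assume that $A$ has full column rank and no zero rows. By Lewis's theorem (see~\cite{CP} or \cite[Lemma 5]{LT}), after an invertible change of the variable $x$ there are a positive probability vector $\pi$ and unit vectors $\omega_i$ with
\[
(Ax)_i=\pi_i^{1/p}z_i(x),\qquad z_i(x)=\sqrt d\,\langle\omega_i,x\rangle,\qquad d\sum_i\pi_i\omega_i\omega_i^\top=I .
\]
The numbers $d\pi_i$ are the Lewis weights. We have $\norm{z(x)}_{L_p(\pi)}=\norm{Ax}_p$ and $\norm{z(x)}_{L_2(\pi)}=\norm x_2$. The inequality $\norm z_\infty^2\leq d\norm z_{L_2(\pi)}^2$ then gives
\begin{equation}\label{eq:sens}
|z_i(x)|^p\leq D\norm{Ax}_p^p .
\end{equation}
We normalize the labels in the same way, writing $b_i=\pi_i^{1/p}\beta_i$.

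\paragraph{The cross term.}
Let $\chi(t,s)=|t-s|^p-|t|^p-|s|^p$, and define
\[
P(y,b)=\min_{f\in\lip_1^G}\sum_i\bigl(|f(y)_i|^p+\chi(f(y)_i,b_i)\bigr).
\]
Then $F(x)=\norm b_p^p+P(Ax,b)$. We have $-\norm b_p^p\leq P(y,b)\leq0$ and $P(\lambda y,\lambda b)=\lambda^pP(y,b)$ for $\lambda>0$. If $\norm b_p\leq1$, then $P(\cdot,b)$ is $O(1)$-Lipschitz on the unit ball of $\ell_p$. The size of $\chi$ is measured by
\[
\nu(t,s)=(|t|\wedge|s|)^\phi\,(|t|\vee|s|)^{p-\phi}.
\]
This function is monotone in $|t|$ and $|s|$ and homogeneous of degree $p$. For $u,v>0$,
\begin{equation}\label{eq:nu}
\nu(u,v)^2=(uv)^p\left(\frac{u\vee v}{u\wedge v}\right)^{\bp-2}.
\end{equation}

\section{Upper Bound}
Algorithm~\ref{alg:main} handles the case $\norm b_p\leq1$ and $x\in\cB$. Its two rounds are described by the following lemmas, proved in Appendices~\ref{app:first} and~\ref{app:second}.

\begin{lemma}[First round]\label{lem:first}
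From the labels of $O(LD/\eps^\bp)$ independent samples from $\pi$, one can compute a positive probability vector $q$ and a rule that determines a value $b_i^x\in\{0,b_i\}$ from $(x,i,b_i)$, with the following property. If $\norm b_p\leq1$, then with probability at least $1-\eps$, all $x\in\cB$ satisfy
\begin{equation}\label{eq:first}
|P(Ax,b)-P(Ax,b^x)|\lesssim\eps L^2,\qquad \sum_i\frac{\nu((Ax)_i,b_i^x)^2}{q_i}\lesssim L^6\eps^{2-\bp}.
\end{equation}
With no queries, the same holds for $q=\pi$ with an extra factor $D$ in the second bound.
\end{lemma}

\begin{lemma}[Second round]\label{lem:second}
Let $q$ be a positive probability vector and $M$ a power of two. There is a random list of $O(M\ln 2M)$ rows, drawn without knowledge of $x$ or $b$, with the following property. For each fixed $x\in\cB$ and $b$ with $\norm b_p\leq1$, the entries of $b$ on the list yield an estimate $Y$ with
\[
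\E\,(Y-P(Ax,b))^2\lesssim\eps^2+\frac{L^3\ln^3(2M)}{M}\,\cV,\qquad\text{where }\cV=\sum_i\frac{\nu((Ax)_i,b_i)^2}{q_i}.
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Estimating the Profile Loss on $\cB$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Query a sample from $\pi$, and compute $q$ and the rule of Lemma~\ref{lem:first}
\STATE Query $\Theta(dL)$ independent lists from Lemma~\ref{lem:second}, with $M\asymp\eps^{-\bp}$
\STATE Fix an $\eps$-net of $\cB$ in the norm $\norm{A\,\cdot\,}_p$, of size at most $(3/\eps)^d$
\STATE For each net point $x$, take the median of the estimates of $P(Ax,b^x)$
\STATE For every other $x\in\cB$, use the value at a nearest net point
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:profile}
Let $p\geq1$. There is an algorithm that makes $\tO(D/\eps^\bp)$ queries in two rounds and returns a bounded function $\hat P$ such that, with probability at least $0.95$,
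\begin{equation}\label{eq:profile}
|\hat P(x)-P(Ax,b)|\leq\eps\bigl(\norm{Ax}_p^p+\norm b_p^p\bigr)\qquad\text{for all }x\in\R^d.
\end{equation}
The same can be achieved in one round with $\tO(dD/\eps^\bp)$ queries.
\end{theorem}

\begin{proof}
Suppose first that $\norm b_p\leq1$, and condition on \eqref{eq:first}. Fix a net point $x$ and apply Lemma~\ref{lem:second} to $b^x$. One list estimates $P(Ax,b)$ to within $O(\eps L^6)$ with probability at least $0.9$. By Hoeffding's inequality and a union bound over the net, Algorithm~\ref{alg:main} has error $O(\eps L^6)$ on all of $\cB$ with probability at least $1-2\eps$.

In general $\norm b_p$ is unknown, so we truncate $b$. Let $m=\lceil5D/\eps^p\rceil$, and let $\tau$ be the largest $|\beta_i|$ among $m$ samples from $\pi$. Let $J=\{i:|\beta_i|>\tau\}$, and let $\tilde b$ be $b$ with the entries in $J$ set to zero. With probability at least $1-e^{-5}$ we have $\pi(J)\leq5/m$. Then \eqref{eq:sens} gives $\norm{(Ax)_J}_p\leq\eps\norm{Ax}_p$ for all $x$. By Lemma~\ref{lem:cross} and H\"older's inequality,
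\begin{equation}\label{eq:trunc}
|P(Ax,b)-P(Ax,\tilde b)|\lesssim\sum_{i\in J}\bigl(|(Ax)_i||b_i|^{p-1}+|(Ax)_i|^p\bigr)\lesssim\eps\bigl(\norm{Ax}_p^p+\norm b_p^p\bigr).
\end{equation}

Let $\hat\mu$ be the mean of $|\tilde b_i|^p/\pi_i\in[0,\tau^p]$ over $m$ further samples from $\pi$, and put $\sigma^p=2\hat\mu+40\tau^p/m$. If $\norm{\tilde b}_p^p>40\tau^p/m$, a Chernoff bound gives $2\hat\mu\geq\norm{\tilde b}_p^p$ with probability at least $1-e^{-5}$. Also $\E\tau^p\leq m\norm b_p^p$, so $\E\sigma^p\leq42\norm b_p^p$. By Markov's inequality, with probability at least $0.97$ we have both \eqref{eq:trunc} and
\[
\norm{\tilde b}_p\leq\sigma\lesssim\norm b_p .
\]

If $\sigma=0$, return $\hat P=0$. Otherwise run Algorithm~\ref{alg:main} on $\tilde b/\lambda$, with fresh samples, for each $\lambda=2^j\sigma$ with $0\leq j\leq\lceil\log_2(1/\eps)\rceil$. All runs succeed with probability at least $0.99$. If $\norm{Ax}_p\leq\sigma/\eps$, take the least such $\lambda\geq\norm{Ax}_p$, and let $\hat P(x)$ be $\lambda^p$ times the estimate at $x/\lambda$. This is within $O(\eps L^6)(\sigma^p+\norm{Ax}_p^p)$ of $P(Ax,\tilde b)$. For all other $x$ put $\hat P(x)=0$; there $|P(Ax,\tilde b)|\leq\sigma^p\leq\eps\norm{Ax}_p^p$. Dividing $\eps$ by $\poly(L)$ gives \eqref{eq:profile}.

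All samples from $\pi$ can be queried together, and so can all lists, so there are two rounds. For one round, use $q=\pi$ and $M\asymp D/\eps^\bp$.
\end{proof}

\begin{theorem}\label{thm:index}
With the query bounds and success probability of Theorem~\ref{thm:profile}, one can find $\hat x$ satisfying \eqref{eq:index}.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:profile} with $\eta=c_p\eps$ in place of $\eps$. Replace $\hat P$ by its lower semicontinuous envelope, which preserves \eqref{eq:profile}. Let $\hat x$ minimize $\hat P(x)+2\eta\norm{Ax}_p^p$. Using \eqref{eq:profile} at $\hat x$ and at any $x$ gives
\[
F(\hat x)+\eta\norm{A\hat x}_p^p\leq F(x)+3\eta\norm{Ax}_p^p+2\eta\norm b_p^p .
\]
Since $|f(t)|\leq|t|$ for $f\in\lip_1$, we have
\begin{equation}\label{eq:b}
\norm b_p^p\leq2^{p-1}\bigl(F(x)+\norm{Ax}_p^p\bigr),
\end{equation}
and \eqref{eq:index} follows.
\end{proof}

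The next theorem, proved in Appendix~\ref{app:link}, recovers the links. Put $\gamma=\bp-1+1/\bp$ for $p>1$, and $\gamma=2$ for $p=1$.

\begin{theorem}\label{thm:link}
After $\tO(D/\eps^\bp)$ queries in two rounds, one can output $\hat x$ and a set of $\tO(G\log n/\eps^\gamma)$ rows whose labels determine some $\hat f\in\lip_1^G$. With probability at least $0.9$, the pair $(\hat f,\hat x)$ satisfies \eqref{eq:pair} for all $(f,x)$. Each value $\hat f_g(t)$ can be computed from $\tO(\eps^{-\gamma-1})$ of these labels.
\end{theorem}

For $p<2$ we do not determine the optimal powers of $\eps$ for outputting the entire pair.

\section{Lower Bound}
\paragraph{Basic Setup.}
We consider randomized algorithms that succeed with probability at least $0.9$ and always make at most $Q$ queries. Two of the hard instances use many groups. The following lemma turns them into instances with one link.

\begin{lemma}\label{lem:merge}
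Fix a matrix $A$ with groups, a finite set $X\subset\R^d$ and $\zeta\in(0,1)$. There are a matrix $A'$ with one group and a map $b\mapsto b'$, in which each entry of $b'$ is a known multiple of one entry of $b$, with the following properties. For all $x$ we have $\norm{A'x}_p=\norm{Ax}_p$, and the new profile loss satisfies $F'(x)\geq F(x)$. For $x\in X$ we have $F'(x)^{1/p}\leq F(x)^{1/p}+\zeta\norm{Ax}_p$.
\end{lemma}

\begin{proof}
For a large integer $K$, replace each row and label in group $g$ by $K^g$ copies scaled by $K^{-g/p}$. Norms are preserved. A link $f'$ has the same loss as the links $f_g(t)=K^{g/p}f'(K^{-g/p}t)$ on the original instance, so $F'\geq F$.

Let $x\in X$ and $y=Ax$, and let $f\in\lip_1^G$ be optimal for $x$. Put $f'(0)=0$ and $f'(K^{-g/p}y_i)=(1-\zeta)K^{-g/p}f_g(y_i)$, where $g=g(i)$. If $K$ is large in terms of $A$, $X$ and $\zeta$, two nonzero arguments from different groups can be ordered so that $|t'|\leq\zeta|t|/2$. Then $|f'(t)-f'(t')|\leq(1-\zeta)(|t|+|t'|)\leq|t-t'|$. So $f'$ extends to a member of $\lip_1$, and the triangle inequality gives the last claim.
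\end{proof}

For small $\zeta$, a solution of \eqref{eq:index} on the merged instance therefore satisfies
\begin{equation}\label{eq:relaxed}
F(\hat x)+c_p\eps\norm{A\hat x}_p^p\leq(1+2\eps)F(x)+2\eps\norm{Ax}_p^p\qquad\text{for all }x\in X.
\end{equation}
So it suffices to prove lower bounds for \eqref{eq:relaxed} with any number of groups. The next two theorems are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lb-index}
For $G=1$ and sufficiently large $n$, the index problem has the following lower bounds.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item If $1\leq p\leq2$ and $d\geq2$, then $Q\gtrsim d/\eps^2$.
\item If $p\geq2$ and $d\geq C_pL$, then $Q\gtrsim d^{p/2}/(\eps^pL^{p/2})$.
\item If $p\geq1$, $d\geq C_p$ and the queries are non-adaptive, then $Q\gtrsim dD/(\ln d)^{p/2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lb-link}
Let $G=1$. Outputting a pair that satisfies \eqref{eq:pair} for all $(f,x)$ requires $Q\gtrsim\log n$ for every $p\geq1$. If $p\geq2$, $d\geq C_pL$ and $n\geq(d/\eps)^{C_p}$, it requires
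\[
Q\gtrsim\frac{d^{p/2}}{\eps^pL^{p/2}}+\frac{\log n}{\eps^{p-1+1/p}} .
\]
\end{theorem}

\appendix

\section{Additional Preliminaries}
\begin{lemma}\label{lem:cross}
Let $y,s,t,t'\in\R$ with $|t|,|t'|\leq|y|$. Then
\[
|\chi(t,s)|\lesssim(|y|\wedge|s|)(|y|\vee|s|)^{p-1}\leq\nu(y,s).
\]
If $y\neq0$, then also $|\chi(t,s)-\chi(t',s)|\lesssim\nu(y,s)\,|(t-t')/y|^\phi$.
\end{lemma}

\begin{proof}
The function $\chi$ is symmetric, and the mean value theorem gives $|\chi(t,s)|\lesssim|t||s|^{p-1}$ when $|t|\leq|s|$. The first claim follows by monotonicity. With $\psi(r)=\sgn(r)|r|^{p-1}$,
\[
\chi(t,s)-\chi(t',s)=p\int_{t'}^t\bigl(\psi(r-s)-\psi(r)\bigr)dr=p\int_0^s\bigl(\psi(t'-r)-\psi(t-r)\bigr)dr .
\]
For $p\geq2$, the first integrand is $O(|s|(|y|\vee|s|)^{p-2})=O(\nu(y,s)/|y|)$. For $p\leq2$, we have $|\psi(r)-\psi(r')|\leq2|r-r'|^{p-1}$. The two integrals are then $O(|t-t'||s|^{p-1})$ and $O(|s||t-t'|^{p-1})$, and we take the geometric mean.
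\end{proof}

\paragraph{Covering numbers.}
Let $\cN(T,\rho,\eta)$ be the least number of $\rho$-balls of radius $\eta$ that cover $T$. The dual Sudakov inequality \cite[Section 3.3]{LedTal} states that $\ln\cN(B_2^d,\norm\cdot,\eta)\lesssim(\E\norm\xi/\eta)^2$ for every norm on $\R^d$. Here $B_2^d$ is the Euclidean unit ball and $\xi$ is a standard Gaussian vector.

For links we use the logarithmic change of variable from~\cite{GTX,ILTW}. If $f\in\lip_1$, the functions $s\mapsto e^{-s}f(\pm e^s)$ are $2$-Lipschitz and bounded by $1$. The standard entropy bound for Lipschitz functions therefore gives, for $0<\eta\leq1$,
\begin{equation}\label{eq:linkentropy}
\ln\cN(\lip_1,\rho,\eta)\lesssim\frac{1+\ln(a'/a)}{\eta},\qquad\text{where }\rho(f,f')=\sup_{a\leq|t|\leq a'}\frac{|f(t)-f'(t)|}{|t|}.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $(T,\rho)$ have diameter $O(1)$, and let $K\geq1$ satisfy $\ln\cN(T,\rho,\eta)\leq K/\eta$ for $0<\eta\leq1$. Let $(\psi_h)_{h\in T}$ be functions on $[n]$, one of which is zero, with $|\psi_h(i)-\psi_{h'}(i)|\leq H(i)\rho(h,h')^{1/2}$. For i.i.d.\ indices $i_1,\dots,i_m$ and $r\in[1,2]$,
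\[
\Bigl\|\sup_{h\in T}\Bigl|\frac1m\sum_{s=1}^m\psi_h(i_s)-\E\psi_h(i_1)\Bigr|\Bigr\|_{L_r}\lesssim\sqrt K\,\ln(2m)\,m^{1/r-1}\norm{H(i_1)}_{L_r}.
\]
\end{lemma}

\begin{proof}
By symmetrization it suffices to bound $\frac1m\sup_h|\sum_s\xi_s\psi_h(i_s)|$ for independent random signs $\xi_s$. Condition on the indices and put $\bar H=(\sum_sH(i_s)^2)^{1/2}$. Chain from the zero function through nets of radii $4^{-j}$, for $0\leq j\leq\lceil\log_4m\rceil$. Level $j$ has at most $\exp(2K4^j)$ increments, each of Euclidean length $O(2^{-j}\bar H)$. The largest of their signed sums has $L_2$ norm $O(\sqrt K\bar H)$. The remainder after the last level is at most $m^{-1/2}\sum_sH(i_s)\leq\bar H$. Finally, $\E\bar H^r\leq m\E H(i_1)^r$ because $r\leq2$.
\end{proof}

\section{Learning the Sampling Distribution}\label{app:first}
We first show that there are few level sets at height $u$. The argument follows the entropy method of~\cite{BLM}, arranged so that $n$ does not appear.

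\begin{lemma}\label{lem:level}
Let $0<u\leq D^{1/p}$ and $0<\eta\leq1/2$. There is a family $\cY$ of subsets of $[n]$, each of $\pi$-measure at most $(2/u)^p$, with $\ln|\cY|\lesssim du^{-2\phi}\ln(2d/\eta)$ and the following property. For every $x\in\cB$, some $Y\in\cY$ satisfies $\pi(\{i:|z_i(x)|>u\}\setminus Y)\leq\eta$.
\end{lemma}

\begin{proof}
Note that $du^{-2\phi}\geq1$. We claim that $\cB$ is covered by $\exp(O(du^{-2\phi}\ln2d))$ Euclidean balls of radius $O(u^{1-\phi})$. For $p\geq2$ this holds because $\cB\subseteq B_2^d$.

Let $p<2$. We have $|z_i|^s\leq d\norm z_{L_s(\pi)}^s$ for $s\in\{p,2\}$. Chernoff bounds on nets of size $e^{O(d)}$ show that the empirical measure $\pi'$ of some $N=O(d^2)$ samples from $\pi$ preserves both norms of every $z(x)$ within a factor $2$. Thus $\Sigma=d\E_{\pi'}\omega_i\omega_i^\top\succeq I/4$. The map $Tv=\sqrt d\,\Sigma^{-1}\E_{\pi'}[v_i\omega_i]$ has norm at most $2$ from $L_2(\pi')$ to $\ell_2^d$, and $Tz(x)=x$.

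For $x\in\cB$ write $z(x)=z'+z''$, where $z'$ keeps the entries of magnitude at most $u$. Then $\norm{z'}_{L_2(\pi')}^2\lesssim u^{2-p}$ and $\norm{z''}_{L_1(\pi')}\lesssim u^{1-p}$. So $\norm{Tz'}_2\lesssim u^{1-p/2}$, while $Tz''$ lies in the convex hull of $2N$ fixed vectors of length $O(u^{1-p}\sqrt d)$. Sample $k=\lceil d/u^p\rceil$ of these vectors according to the convex weights (Maurey's argument). A variance computation shows that one of the at most $(2N)^k$ possible averages is within $O(u^{1-p}\sqrt{d/k})=O(u^{1-p/2})$ of $Tz''$. This proves the claim.

Put $r=2\vee\ln(1/\eta)$ and $\norm x=\norm{z(x)}_{L_r(\pi)}$. A standard Gaussian vector has $\E\norm\xi\leq\sqrt{dr}$. By the dual Sudakov inequality, each Euclidean ball above is covered by $\exp(O(dru^{-2\phi}))$ balls of radius $u/(4e)$ in this norm. In each small ball that meets $\cB$, choose $x'\in\cB$ and put $\{i:|z_i(x')|>u/2\}$ into $\cY$. Markov's inequality bounds the measure of this set by $(2/u)^p$. For $x$ in the same ball, it also gives $\pi(|z_i(x)-z_i(x')|>u/2)\leq e^{-r}\leq\eta$.
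\end{proof}

The next lemma finds a small known set that contains most of the intersection of an unknown set with each level set.

\begin{lemma}\label{lem:cover}
Let $\cY$ be a finite family of sets of $\pi$-measure at most $\rho$. Let $B\subseteq[n]$ have $\pi(B)\leq\mu$, and let $0<\theta\leq\mu$. Suppose that we observe which of $m\geq C\mu\theta^{-2}\ln(2|\cY|/\delta)$ independent samples from $\pi$ lie in $B$. With probability at least $1-\delta$, we can find $U\subseteq[n]$ with
\[
\pi(U)\leq4\mu\rho/\theta\qquad\text{and}\qquad\pi((B\cap Y)\setminus U)\leq\theta\quad\text{for all }Y\in\cY.
\]
\end{lemma}

\begin{proof}
Let $\hat\pi$ be the empirical measure. Start with $U=\emptyset$. While some $Y\in\cY$ has $\hat\pi((B\cap Y)\setminus U)>\theta/2$, add $Y$ to $U$. Except with probability $e^{-m\mu/3}$ we have $\hat\pi(B)\leq2\mu$, and then there are at most $k=\lfloor4\mu/\theta\rfloor$ steps.

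There are at most $(|\cY|+1)^{k+1}$ sets $(B\cap Y)\setminus U'$ in which $U'$ is a union of at most $k$ members of $\cY$. If such a set has $\pi$-measure above $\theta$, it has $\hat\pi$-measure above $\theta/2$ except with probability $e^{-m\theta/8}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
For $x\in\cB$, write $z_i=z_i(x)$ and call row $i$ \emph{balanced} if
\[
|z_i|\wedge|\beta_i|>\eps\,(1\vee|z_i|\vee|\beta_i|).
\]
Setting some labels to zero changes $P(Ax,b)$ by at most the sum of $\sup_{|t|\leq|(Ax)_i|}|\chi(t,b_i)|$ over those rows. By Lemma~\ref{lem:cross}, this sum over the unbalanced rows is $O(\eps)\sum_i\pi_i(1\vee|z_i|\vee|\beta_i|)^p=O(\eps)$. On balanced rows, \eqref{eq:sens} and \eqref{eq:nu} give $\nu(z_i,\beta_i)^2\leq D\eps^{2-\bp}|\beta_i|^p$. Keeping exactly these rows proves the statement about $q=\pi$.

\emph{Construction.}
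For integer powers of two $u$ and $v$, let $C_{uv}(x)$ be the set of balanced rows with $u<|z_i|\leq2u$ and $v<|\beta_i|\leq2v$. It is empty unless
\[
\eps/2<u<D^{1/p}\qquad\text{and}\qquad\eps/2<u/v<2/\eps .
\]
There are $O(L^2)$ such pairs. For each of them, \eqref{eq:nu} gives
\begin{equation}\label{eq:nuuv}
\nu(u,v)^2\lesssim\eps^{2-\bp}(uv)^p .
\end{equation}
Fix a pair. Put $\theta_k=2^k\eps/\nu(u,v)$, and let $k_*=O(L)$ be the least $k\geq0$ with $\theta_k\geq v^{-p}$. Take $\cY$ from Lemma~\ref{lem:level} with $\eta=\theta_0\wedge\frac12$, so that $\ln|\cY|\lesssim du^{-2\phi}L$. For each $k<k_*$, apply Lemma~\ref{lem:cover} with $B=\{i:|\beta_i|>v\}$, $\mu=v^{-p}$, $\theta=\theta_k$ and $\delta=\eps/O(L^3)$. Call the result $U_k$, and put $U_{k_*}=\emptyset$. By \eqref{eq:nuuv}, the required sample size is at most a constant times
\[
\frac{v^{-p}}{\theta_0^2}\cdot\frac{dL}{u^{2\phi}}
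=\frac{dL}{\eps^2}\cdot\frac{\nu(u,v)^2}{(uv)^p}\cdot u^{\bp-2}
\lesssim\frac{LD}{\eps^\bp}.
\]
One sample serves all $O(L^3)$ triples $(u,v,k)$. With probability at least $1-\eps$, all pairs, all $k\leq k_*$ and all $x\in\cB$ satisfy
\begin{equation}\label{eq:U}
\pi(U_k)\lesssim\frac1{\theta_k(uv)^p},\qquad\pi(C_{uv}(x)\setminus U_k)\leq2\theta_k .
\end{equation}
Let $q$ be the uniform mixture of $\pi$ and the conditional distributions $\pi(\,\cdot\mid U_k)$, over all triples with $U_k\neq\emptyset$. Put $b_i^x=b_i$ if $i$ lies in some $C_{uv}(x)$ and in one of the sets $U_k$ of that pair. Put $b_i^x=0$ otherwise.

\emph{Analysis.}
The discarded rows of $C_{uv}(x)$ lie outside $U_0$. By \eqref{eq:U} and Lemma~\ref{lem:cross}, they change $P$ by $O(\theta_0\nu(u,v))=O(\eps)$. Summing over the pairs gives the first bound in \eqref{eq:first}.

Let $R_k$ be the set of rows $i\in C_{uv}(x)$ for which $k$ is the largest index with $i\in U_k$. Then $R_k$ avoids $U_{k+1}$, so $\pi(R_k)\leq4\theta_k$. On $R_k$ we have $q_i\gtrsim\pi_i/(L^3\pi(U_k))$. By \eqref{eq:U} and \eqref{eq:nuuv},
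\[
\sum_{i\in R_k}\frac{\pi_i^2\,\nu(z_i,\beta_i)^2}{q_i}\lesssim L^3\nu(u,v)^2\,\pi(R_k)\,\pi(U_k)\lesssim L^3\eps^{2-\bp}.
\]
Summing over the triples gives the second bound.
\end{proof}

\section{Estimating the Profile Loss}\label{app:second}
Fix $y$ and $b$. For a set $S$ of rows in one group, put
\[
\ell_S(f)=\sum_{i\in S}\bigl(|f(y_i)-b_i|^p-|b_i|^p\bigr),\qquad V(S)=\min_{f\in\lip_1}\ell_S(f).
\]
The $i$-th summand is a convex function of $f(y_i)\in[-|y_i|,|y_i|]$. It vanishes at $0$ and has Lipschitz constant at most $\kappa_i=p(|y_i|+|b_i|)^{p-1}$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $S_0,S_1,S_2$ be disjoint sets of rows in one group, with $|y_i|\leq a$ on $S_0$. Write $S_{01}=S_0\cup S_1$, and so on. Then
\[
\bigl|\bigl(V(S_{012})-V(S_{01})\bigr)-\bigl(V(S_{12})-V(S_1)\bigr)\bigr|\leq2a\sum_{i\in S_2}\kappa_i .
\]
\end{lemma}

\begin{proof}
Call the right-hand side $\eta$. Given $f_1,f_2\in\lip_1$, let $h$ be $f_1-f_2$ clipped to $[-2a,2a]$. Put $\tilde f_1=f_2+h$ and $\tilde f_2=f_1-h$. The function $\tilde f_1$ is the pointwise median of $f_2-2a$, $f_1$ and $f_2+2a$, so it lies in $\lip_1$. Likewise $\tilde f_2\in\lip_1$. These functions have three properties.
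\begin{itemize}[itemsep=0pt,topsep=2pt]
\item On $[-a,a]$ nothing is clipped, so $\ell_{S_0}(\tilde f_1)=\ell_{S_0}(f_1)$.
\item Pointwise, $\tilde f_1$ and $\tilde f_2$ lie between $f_1$ and $f_2$ and add up to $f_1+f_2$. By convexity, $\ell_{S_1}(\tilde f_1)+\ell_{S_1}(\tilde f_2)\leq\ell_{S_1}(f_1)+\ell_{S_1}(f_2)$.
\item Since $|h|\leq2a$, we have $\ell_{S_2}(\tilde f_1)\leq\ell_{S_2}(f_2)+\eta$ and $\ell_{S_2}(\tilde f_2)\leq\ell_{S_2}(f_1)+\eta$.
\end{itemize}
Take $f_1$ optimal for $S_{01}$ and $f_2$ optimal for $S_{12}$. Then
\[
V(S_{012})+V(S_1)\leq\ell_{S_{012}}(\tilde f_1)+\ell_{S_1}(\tilde f_2)\leq V(S_{01})+V(S_{12})+\eta .
\]
Take instead $f_1$ optimal for $S_{012}$ and $f_2$ optimal for $S_1$. Then
\[
V(S_{01})+V(S_{12})\leq\ell_{S_{01}}(\tilde f_1)+\ell_{S_{12}}(\tilde f_2)\leq V(S_{012})+V(S_1)+\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
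\emph{Local terms.}
Let $y=Ax$. Call row $i$ \emph{active} if $|y_i|>\eps\pi_i^{1/p}$. The other entries of $y$ have $\ell_p$ norm at most $\eps$. By H\"older's inequality, omitting those rows changes $P(y,b)$ by $O(\eps)$.

For $w=(g,j)\in[G]\times\mathbb Z$, let $S_0,S_1,S_2$ be the active rows of group $g$ with $|y_i|$ in
\[
(0,\eps2^j],\qquad(\eps2^j,2^{j-1}],\qquad(2^{j-1},2^j],
\]
respectively. Put $\Delta_w=V(S_{12})-V(S_1)$. Over $j$, the differences $V(S_{012})-V(S_{01})$ telescope to the value of $V$ on all active rows of the group. Apply Lemma~\ref{lem:exchange} with $a=\eps2^j$, which is at most $2\eps|y_i|$ for $i\in S_2$. This gives
\begin{equation}\label{eq:local}
\Bigl|P(y,b)-\sum_w\Delta_w\Bigr|\lesssim\eps+\eps\sum_i|y_i|\kappa_i\lesssim\eps .
\end{equation}
By \eqref{eq:sens}, the set $S_{12}$ is contained in the \emph{window}
\[
W_w=\bigl\{i:\ g(i)=g,\ \ \eps\pi_i^{1/p}<2^j<(D\pi_i)^{1/p}/\eps\bigr\}.
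\]
The windows do not depend on $x$, and each row lies in $O(L)$ of them. From now on $w$ ranges over the nonempty windows. Put $\nu_i=\nu(y_i,b_i)$ and
\[
q_w=\sum_{i\in W_w}q_i,\qquad Z=\sum_wq_w,\qquad\sigma_w^2=q_w\sum_{i\in W_w}\frac{\nu_i^2}{q_i}.
\]
Then $Z\lesssim L$ and $\sum_w\sigma_w^2/q_w\lesssim L\cV$.

\emph{One window.}
Draw $i_1,\dots,i_m$ independently from $q$ conditioned on $W_w$. For $S\in\{S_1,S_{12}\}$ put
\[
\hat V_m(S)=\min_{f\in\lip_1}\Bigl(\sum_{i\in S}|f(y_i)|^p+\frac{q_w}m\sum_{s:\,i_s\in S}\frac{\chi(f(y_{i_s}),b_{i_s})}{q_{i_s}}\Bigr).
\]
Let $\hat\Delta_{w,m}=\hat V_m(S_{12})-\hat V_m(S_1)$. For fixed $f$, the expression being minimized has mean $\ell_S(f)$, and its first sum needs no labels. The error of the minimum is at most the largest deviation over $f$. We bound this by Lemma~\ref{lem:chain}, with $r=2$ and the metric of \eqref{eq:linkentropy} on $\eps2^j\leq|t|\leq2^j$, so that $K=O(L)$. Since $\phi\geq1/2$, Lemma~\ref{lem:cross} allows $H(i)=O(q_w\nu_i/q_i)$, which has $L_2$ norm $O(\sigma_w)$. Hence
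\begin{equation}\label{eq:window}
\E\,(\hat\Delta_{w,m}-\Delta_w)^2\lesssim\frac{L\ln^2(2m)}m\,\sigma_w^2 .
\end{equation}
Moreover, $V(S)\leq0$ and $-V(S)\lesssim\sum_{i\in S}\nu_i\leq\sigma_w$, by Lemma~\ref{lem:cross} and the Cauchy--Schwarz inequality. Thus $|\Delta_w|\lesssim\sigma_w$.

\emph{All windows.}
For $m\in\{1,2,4,\dots,M\}$, choose $w$ with probability $q_w/Z$, draw $m$ rows as above, and put
\[
Y_m=\frac Z{q_w}\bigl(\hat\Delta_{w,m}-\hat\Delta_{w,m/2}\bigr).
\]
The second estimate uses the first half of the rows, and $\hat\Delta_{w,1/2}=0$. Let $Y$ be the sum over $m$ of the mean of $M/m$ copies of $Y_m$, all drawn independently. This uses $M$ rows for each $m$, and their distribution does not involve $x$ or $b$.

By \eqref{eq:window}, and by $|\Delta_w|\lesssim\sigma_w$ when $m=1$,
\[
\E Y_m^2\lesssim\frac{L\ln^2(2M)}m\sum_w\frac{Z\sigma_w^2}{q_w}\lesssim\frac{L^3\ln^2(2M)}m\,\cV .
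\]
So $Y$ has variance $O(L^3\ln^3(2M)\,\cV/M)$. The means telescope to $\E Y=\sum_w\E\hat\Delta_{w,M}$. By \eqref{eq:window} and the Cauchy--Schwarz inequality,
\[
\Bigl(\E Y-\sum_w\Delta_w\Bigr)^2\lesssim\frac{L\ln^2(2M)}M\Bigl(\sum_w\sigma_w\Bigr)^2\lesssim\frac{L^3\ln^2(2M)}M\,\cV .
\]
Together with \eqref{eq:local}, this proves the lemma.
\end{proof}

\section{Evaluating the Link}\label{app:link}
\begin{proof}[Proof of Theorem~\ref{thm:link}]
Let $y\in\R^n$ be known, and put $\Phi=\norm y_p^p+\norm b_p^p$. Within the stated label bounds, we construct $\hat f$ with
\begin{equation}\label{eq:linkgoal}
\E\norm{\hat f(y)-b}_p^p\leq\min_f\norm{f(y)-b}_p^p+O(\eps\ln^4(1/\eps))\,\Phi .
\end{equation}
This suffices. Take $y=A\hat x$ from Theorem~\ref{thm:index}. After reducing $\eps$ in \eqref{eq:linkgoal}, Markov's inequality bounds the excess loss by $c_p\eps\Phi$ with probability $0.95$. Then \eqref{eq:index} and \eqref{eq:b} give \eqref{eq:pair} with $2\eps$ in place of $\eps$.

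The claim \eqref{eq:linkgoal} is additive over groups, so let $G=1$. Omit the rows with $|y_i|\leq\eps\norm y_p/n$, at a cost of $O(\eps\Phi)$. The remaining $y_i$ lie in $O(\log(n/\eps))$ intervals of the form $\pm(2^{j-1},2^j]$.

\emph{Random cuts.}
Following the idea of~\cite{BBG}, we split the link into independent pieces. Let $k=\lceil1/\eps\rceil$. Let $\Gamma$ consist of $0$ and the points $\pm2^j$ with $j$ in a uniformly random residue class modulo $k$. Let $\mathcal F$ be the convex class of links that vanish on $\Gamma$. Clipping $f\in\lip_1$ to $\pm\dist(t,\Gamma)$ gives a member of $\mathcal F$, and changes $f(t)$ by at most $|t|-\dist(t,\Gamma)$.

Suppose that $2^j\leq|t|<2^{j+1}$. Unless $2^{j+1}\in\Gamma$, this bound equals the largest point of $\Gamma$ not exceeding $|t|$. Its expectation is therefore at most $3|t|/k$. So restricting to $\mathcal F$ costs $O(\eps\sum_i|y_i|\kappa_i)=O(\eps\Phi)$ in expectation.

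\emph{The estimator.}
Put $(\delta,m)=(\eps^{1/\bp},\lceil\eps^{1-\bp}\rceil)$ if $p>1$, and $(\delta,m)=(1,\lceil\eps^{-2}\rceil)$ if $p=1$. Divide each dyadic interval into $O(1/\delta)$ cells $\pm(s,s']$ with $s'\leq(1+\delta)s$. From the set $S$ of rows in each nonempty cell, draw $m$ independent uniform samples and give them weight $|S|/m$. Let $\hat f$ minimize the sampled loss over $\mathcal F$. The minimization is done separately between consecutive points of $\Gamma$, with a fixed rule for ties. Each dyadic interval uses $O(\eps^{-\gamma})$ labels and each piece spans $k$ intervals, which gives both label bounds.

\emph{Analysis.}
Fix $\Gamma$. Let $f^\circ$ minimize the true loss over $\mathcal F$, and let $\mathcal E$ be the excess loss of $\hat f$ over $f^\circ$. For $p=1$, Lemma~\ref{lem:chain} and \eqref{eq:linkentropy} bound the expected uniform sampling error of $\ell_S$ by $O(|S|s\eps\ln(1/\eps))$. Summing over cells proves \eqref{eq:linkgoal}.

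Let $p>1$ and $\hat h=\hat f-f^\circ$. We use the standard inequality
\[
|a+h|^p-|a|^p-p\sgn(a)|a|^{p-1}h\gtrsim|h|^\bp(|a|+|h|)^{p-\bp}.
\]
With the first-order optimality of $f^\circ$, it gives $\mathcal E\gtrsim\sum_i|\hat h(y_i)|^\bp(|y_i|+|b_i|)^{p-\bp}$.

For a cell, let $\mu_S^p$ be the mean of $(s+|b_i|)^p$ over $S$, so that $\sum_S|S|\mu_S^p\lesssim\Phi$. For $h\in\lip_2$, let $R_S(h)$ be the larger of $\delta s$ and the supremum of $|h|$ on the cell. Then $R_S(h)\leq|h(y_i)|+2\delta s$ for all $i\in S$. Since $s\leq\mu_S$ and $\delta^\bp=\eps$, Jensen's inequality gives
\begin{equation}\label{eq:curv}
\sum_S|S|\,\mu_S^p\bigl(R_S(\hat h)/\mu_S\bigr)^\bp\lesssim\mathcal E+\eps\Phi .
\end{equation}

Put $\psi_h(i)=|f^\circ(y_i)+h(y_i)-b_i|^p-|f^\circ(y_i)-b_i|^p$. Let $X_S$ be the supremum over $h\in\lip_2$ of the absolute difference between the sample mean and the true mean of $\psi_h/R_S(h)$ on $S$. For $R\geq\delta s$, consider the class $\{h:R_S(h)\leq R\}$, with the supremum distance on the cell divided by $R$. The cell has length at most $R$, so Lemma~\ref{lem:chain} applies with $K=O(1)$ and $H(i)=O(R(s+|b_i|)^{p-1})$. Take $r=\bp/(\bp-1)$, which satisfies $(p-1)r\leq p$. Summing over dyadic $R\in[\delta s,8s]$ gives
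\[
\norm{X_S}_{L_r}\lesssim\eps^{1/r}\ln^2(1/\eps)\,\mu_S^{p-1}.
\]
Since $\hat f$ minimizes the sampled loss, Young's inequality gives, for any $\zeta>0$,
\[
\mathcal E\leq\sum_S|S|R_S(\hat h)X_S\leq\sum_S|S|\,\mu_S^p\Bigl(\zeta\bigl(R_S(\hat h)/\mu_S\bigr)^\bp+C_\zeta\bigl(X_S/\mu_S^{p-1}\bigr)^r\Bigr).
\]
For a small constant $\zeta$, \eqref{eq:curv} bounds the first part by $(\mathcal E+\eps\Phi)/2$. Rearranging and taking expectations proves \eqref{eq:linkgoal}.
\end{proof}

\section{The Case of Several Indices}\label{app:multi}
Fix a constant $k$. Replace $x$ by $X\in\R^{d\times k}$, and let the links be $1$-Lipschitz functions on Euclidean $\R^k$ that vanish at $0$. Read $|y_i|$ as the Euclidean norm of the $i$-th row of $AX$, and put $\norm{AX}_p^p=\sum_i|y_i|^p$.

\begin{theorem}
Let $k'=1\vee\frac k{p\wedge2}$. The two-round statements of Theorems~\ref{thm:profile} and~\ref{thm:index} hold for $k$ indices with $\tO(D/\eps^\bp+d/\eps^{\bp k'})$ queries. The hidden factors may depend on $k$.
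\end{theorem}

\begin{proof}
Applying \eqref{eq:sens} to $Xv$ for unit vectors $v$ shows that it still holds. A level set at height $u$ lies in the union of the level sets of the $k$ columns at height $u/\sqrt k$. So Lemmas~\ref{lem:level} and~\ref{lem:first} change only in their constants. The proofs of Lemma~\ref{lem:exchange} and \eqref{eq:local} do not use the dimension of $y_i$.

Covering each dyadic shell separately replaces the entropy bound $O(L/\eta)$ in a window by $O(L/\eta^k)$. Run the chaining of Lemma~\ref{lem:chain} with radii $2^{-j}$, $j\leq J$, using the exponent $\phi$ from Lemma~\ref{lem:cross}. The root mean square error in a window is at most a constant times
\[
\sigma_w\Bigl(2^{-J\phi}+\sqrt{L/m}\sum_{j=0}^J2^{j(k/2-\phi)}\Bigr).
\]
Choosing $2^{-J\phi}\asymp m^{-1/(2k')}$ gives \eqref{eq:window} with denominator $m^{1/k'}$. Since $(m/M)\,m^{-1/k'}\leq M^{-1/k'}$, Lemma~\ref{lem:second} holds with denominator $M^{1/k'}$. In Algorithm~\ref{alg:main}, take $M\asymp\eps^{-\bp k'}$ and a net of size $(3/\eps)^{dk}$. The remaining steps are unchanged.
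\end{proof}

\section{Missing Proofs for the Lower Bound}\label{app:lower}
We pad with zero rows and columns as needed. We use the standard fact that $\R^d$ contains $N$ unit vectors with pairwise inner products at most $\tau$ in magnitude whenever $\ln N\leq c\tau^2d$.

\begin{proof}[Proof of Theorem~\ref{thm:lb-index}(i)]
Let $a=(a_1,a_2)$ be a centred isotropic Gaussian vector with $\E|a_1|^p=1$. Suppose that $v\in\R^2$ makes angle $\vartheta$ with $e_s$, where $s\in\{1,2\}$. Conditioning on $\langle a,v\rangle$ shows that every link satisfies
\[
\E|f(\langle a,v\rangle)-a_s|^p\geq|\sin\vartheta|^p\geq\sin^2\vartheta .
\]
For $v=0$ this holds with any direction assigned to $v$.

Choose a finite multiset $\mathcal A\subset\R^2$ whose uniform distribution can be coupled with $a$ within $L_p$ distance $\zeta=c_p\eps/4$. Passing to $\mathcal A$ lowers the last bound by at most $p\zeta(1+\norm v_2)\leq2\zeta(2+\norm v_2^p)$. Also $\E_{\mathcal A}|\langle a,v\rangle|^p$ lies between $(1-\zeta)^p\norm v_2^p$ and $(1+\zeta)^p\norm v_2^p$. Hence
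\begin{equation}\label{eq:gadget}
\E_{\mathcal A}\bigl[|f(\langle a,v\rangle)-a_s|^p+c_p\eps|\langle a,v\rangle|^p\bigr]\geq\sin^2\vartheta-\eps .
\end{equation}

Split the coordinates into $\lfloor d/2\rfloor$ pairs. Pair $j$ has $T$ groups, each holding a copy of $\mathcal A$ in its two coordinates. Draw $s_j\in\{1,2\}$ independently and uniformly, and put $\eta=100\eps$. Each group of pair $j$ independently has type $s_j$ with probability $\frac12+\eta$, and the other type otherwise. A group of type $s$ has labels $a_s$. Take $T$ so large that, with probability $0.99$, all type frequencies are within $\eps$ of their means. We normalize costs by $T|\mathcal A|$.

The comparator uses $e_{s_j}$ in pair $j$, the identity link on groups of type $s_j$, and the zero link on the others. The right-hand side of \eqref{eq:relaxed} is then at most $\frac12-\eta+7\eps$ per pair. Let $\vartheta_j$ be the angle between $e_{s_j}$ and the part of $\hat x$ in pair $j$. By \eqref{eq:gadget}, this pair contributes at least $\frac12-\eta-2\eps+2\eta\sin^2\vartheta_j$ to the left-hand side. So on success the mean of $\sin^2\vartheta_j$ is at most $0.045$. Guessing each $s_j$ by the nearer axis is then wrong on at most a $0.09$ fraction of the pairs. Including the failure events, the expected fraction of errors is at most $0.2$.

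A query reveals at most the type of one group. Let $Q_j$ be the expected number of queries to pair $j$. By the chain rule, the transcripts under $s_j=1$ and $s_j=2$ have relative entropy $O(\eta^2Q_j)$. By Pinsker's inequality, the guess for $s_j$ is wrong with probability at least $\frac12-O(\eta\sqrt{Q_j})$. Averaging gives $0.2\geq\frac12-O(\eps\sqrt{Q/d})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-index}(ii)]
This adapts the argument of~\cite{ILTW}, and we prove it for both \eqref{eq:pair} and \eqref{eq:index}. Let $B=\alpha/\eps\geq1$ for a small constant $\alpha$, and let $\tau=C\sqrt{L/d}\leq1/2$. The rows of $A$ are $N=\lfloor(B/\tau)^p\rfloor$ unit vectors $u_i$ with pairwise inner products at most $\tau$ in magnitude. Let $b=Be_I$ for a uniform $I\in[N]$.

The comparator $x=u_I$ with $f(t)=(t-\frac12)\vee0$ has loss $(B-\frac12)^p$ and $\norm{Ax}_p^p\leq2B^p$. For small $\alpha$, the right-hand side of either guarantee is at most $(B-\frac12)^p+3\alpha B^{p-1}<(B-\frac14)^p$.

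Under \eqref{eq:pair}, the vector $v=\hat f(A\hat x)$ has $v_I>1/4$ and $\norm v_p\leq2B$. Under \eqref{eq:index}, the vector $v=A\hat x$ has $|v_I|>1/4$ and
\[
c_p\eps\norm v_p^p\leq B^p-F(\hat x)\leq pB^{p-1}|v_I| .
\]
In both cases $0<\norm v_p^p\leq C'B^p|v_I|^p$. For a fixed $v$, at most $C'B^p$ indices $I$ have this property.

Fix the random bits of the algorithm and run it on $b=0$. For every $I$ that this run does not query, the output on $Be_I$ is the same as on $0$. Hence $0.9N\leq Q+C'B^p$. If $d\geq C_pL$, then $N\geq2C'B^p$, and so $Q\gtrsim N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-index}(iii)]
Let $G=\lfloor d/2\rfloor$. Choose $N\gtrsim D/(\ln d)^{p/2}$ unit vectors $u_i\in\R^G$ with $|\langle u_i,u_j\rangle|\leq1/2$ for $i\neq j$ and $\sum_j|\langle u_i,u_j\rangle|^p\leq2$. For $p\leq2$ use an orthonormal basis. For $p>2$ use $\tau=C\sqrt{(\ln d)/d}$ and $N=\lfloor\tau^{-p}\rfloor$.

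Let $\mathcal T$ be a fine uniform grid in $[-1,1]$. For each $t\in\mathcal T$, group $g$ has the rows $(tu_i,0)$ for $i\in[N]$ and the row $(0,te_g)$. Put $\psi(t)=\sgn(t)((|t|-\frac12)\vee0)$. Draw $I\in[N]$ and $s\in\{\pm1\}^G$ independently and uniformly. In group $g$, the row $(tu_I,0)$ has label $s_g\psi(t)$, the row $(0,te_g)$ has label $\psi(t)$, and all other labels are zero.

The comparator $x=(u_I,s)$ with $f_g=s_g\psi$ has zero loss and $\norm{Ax}_p^p\leq3G|\mathcal T|$. Suppose that $\hat x=(x',x'')$ satisfies \eqref{eq:relaxed}, and put $\alpha=\langle u_I,x'\rangle$. Then $F(\hat x)\leq6\eps G|\mathcal T|$ and $G|\alpha|^p+\norm{x''}_p^p\lesssim G$. So $|\alpha|\vee|x''_g|\leq C$ for $99\%$ of the groups, where $C$ depends only on $p$.

We claim that there is $c>0$ such that, whenever $f\in\lip_1$, $|\alpha|\vee|\alpha'|\leq C$ and $s_g\alpha\alpha'\leq0$,
\[
\int_{-1}^1\bigl(|f(\alpha t)-s_g\psi(t)|^p+|f(\alpha't)-\psi(t)|^p\bigr)dt\geq c .
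\]
By compactness it suffices to rule out the value zero. That value forces $\alpha,\alpha'\neq0$ and $f(r)=s_g\psi(r/\alpha)=\psi(r/\alpha')$ at $r=|\alpha|\wedge|\alpha'|$. The product of the last two expressions is nonpositive, and one of them has magnitude $1/2$, which is a contradiction. The integrands are uniformly Lipschitz, so a similar bound holds for averages over a fine grid $\mathcal T$.

For small $\eps$, success therefore implies $\sgn(\alpha x''_g)=s_g$ for $98\%$ of the groups. Now suppose that $Q\leq NG/10$ queries are chosen non-adaptively. In expectation, a row $(tu_I,0)$ is queried in at most a tenth of the groups. Given $I$ and the transcript, the other signs are uniform. The expected fraction of correct signs is thus at most $0.55$, which is less than $0.9\cdot0.98$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb-link}]
The first term was proved with Theorem~\ref{thm:lb-index}(ii). For the second, let $p\geq2$ and use one column. Put $M=\lfloor(20\eps)^{1-p}\rfloor$, $B=M^{1/p}$ and $\delta=B^{-1/(p-1)}$, so that $20\eps\leq\delta^p\lesssim\eps$. Let $k_1=1$ and $k_{j+1}=\lceil(1+\delta)^pk_j\rceil$. Scale $j\leq J$ has $Mk_j$ rows equal to $t_j=(Mk_j)^{-1/p}$, divided into $M$ equal blocks. There are at most $MJ^2(1+\delta)^{pJ}$ rows, so we can take $J\asymp(\log n)/\delta$.

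At each scale, choose a block and a sign $s_j$ uniformly and independently. That block has labels $s_jBt_j$, and the others have labels zero. Predicting $ht_j$ at scale $j$ costs $\varphi(s_jh)$, where
\[
\varphi(h)=(1-1/M)|h|^p+|1-h\delta^{p-1}|^p .
\]
We have $\varphi(\delta/3)\leq1-\frac29\delta^p$. By convexity, $\varphi(h)+\varphi(-h)\geq2$ and $\varphi(h)\geq\frac12|h|^p+1-p|h|\delta^{p-1}\geq1-C\delta^p$. Since $t_j\geq(1+\delta)t_{j+1}$, the values $f(t_j)=s_j\delta t_j/3$ extend to a link. Comparing with this link and $x=1$, for which $\norm{Ax}_p^p=J$, shows that \eqref{eq:pair} requires a loss below $(1-\delta^p/9)J$.

Call a scale \emph{seen} if its chosen block is queried. At an unseen scale, each of the first $M/2$ queries finds that block with probability at most $2/M$. At most $2Q/M$ scales receive more than $M/2$ queries. So at most $4Q/M$ scales are seen in expectation. If $Q\leq cJM$ for a small constant $c$, then with probability $0.9$ at most $J/(9C)$ scales are seen.

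Given the transcript, the unseen signs are uniform. Flipping all of them and using $\varphi(h)+\varphi(-h)\geq2$ shows that, with probability at least $1/2$, the unseen scales cost at least $1$ on average. The loss is then at least $(1-\delta^p/9)J$. The algorithm thus fails with probability at least $0.45$. Hence $Q\gtrsim JM\asymp(\log n)/\eps^{p-1+1/p}$.

For the bound $\Omega(\log n)$ with any $p\geq1$, take $M=\delta=1$ and give scale $j$ the labels $s_jt_j/3$. The comparator has zero loss, so a loss of at most $\eps J$ is required. If $Q\leq J/2$, the same symmetry gives a loss of at least $3^{-p}J/2$ with probability at least $1/2$.
\end{proof}

\end{document}
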